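\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rank}[1]{\mathrm{rank}\left(#1\right)}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE\bf Proving Exact Matrix Completion with a Low-Rank Dictionary by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Liu and Li~\cite{LL} proved that a convex program, Low-Rank Factor Decomposition (LRFD), recovers a matrix exactly from randomly observed entries when its columns lie in the span of a low-rank, incoherent dictionary. Their proof, like every alternative known to us, rests on a concentration theorem for random matrices. In this paper we replace that theorem by a count. If a $k$-dimensional space of candidates is consistent with the entries seen so far, then Bessel's inequality shows that the next entry removes a dimension with probability at least a fixed multiple of $k$. The expected dimension therefore decays geometrically. This gives a one-page proof from first principles of the exact recovery theorem, with the explicit constant $12$ and under a weaker hypothesis. A separate elementary argument proves the companion theorem on noisy observations.

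\section{Introduction}

The theory of \emph{matrix completion} initiated by Cand\`es and Recht~\cite{CR} asks both the column space and the row space of the unknown matrix to be incoherent. Clustered data can violate the second requirement. Liu and Li~\cite{LL} showed that it can be dropped when a suitable dictionary is available, which leads to the following problem.

\begin{problem}[Completion with a Dictionary]\label{pb}
A dictionary $A\in\R^{m\times d}$ is given, and its column space contains the columns of an unknown matrix $L_0\in\R^{m\times n}$. We see a matrix $X$ that agrees with $L_0$ on a random set $\Omega$ of locations. How large must $\Omega$ be for a convex program to return $L_0$?
\end{problem}

The program proposed in~\cite{LL}, \emph{Low-Rank Factor Decomposition} (LRFD), is
\begin{equation}\label{eq:lrfd}
\min_Z\|Z\|_*,\quad\textrm{s.t.}\quad\PO(X-AZ)=0,
\end{equation}
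where $\|\cdot\|_*$ is the nuclear norm and $\PO$ sets the entries outside $\Omega$ to zero. The main theorem of~\cite{LL} says that, for a low-rank and incoherent dictionary, $A^+L_0$ is with high probability the only minimizer. Its proof bounds the norm of a random operator by the method of~\cite{CR}, which uses Rudelson's theorem~\cite{Rud} and Talagrand's inequality. It then inverts the operator by a Neumann series, builds a dual certificate, and proves uniqueness by a perturbation argument.

The difficulty lies in showing that $\PO$ is injective on the matrices of the form $AZ$. Liu, Liu, Yuan and Wang~\cite{LLYW} study this property as the \emph{isomeric condition}. Kir\'aly and Theran~\cite{KT} prove it for general incoherent subspaces, again by the inequalities of Rudelson and Talagrand. The shortest route that we know in the literature is to apply the matrix Chernoff bound~\cite{Tropp} to the rows of the dictionary sampled in each column, as in~\cite{IW}, and to finish with the minimum norm property of the pseudo-inverse~\cite{LRR}. That route is short only as long as the Chernoff bound is quoted. Its standard proofs need the matrix Laplace transform together with Lieb's concavity theorem or the Golden--Thompson inequality~\cite{AW,Oli}. The more elementary moment method~\cite{TroppE} still needs symmetrization and a matrix Khintchine inequality.

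All these tools estimate eigenvalues, whereas injectivity concerns only the dimension of a kernel. We estimate that dimension directly. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of~\cite{LL} from Bessel's inequality, a one-line recursion for an expectation, and the fact that projections do not increase singular values. No concentration inequality, operator inverse or dual certificate is used.
\item The same proof gives an explicit constant, weakens the hypothesis on the rank, and treats Bernoulli sampling and sampling of a fixed number of entries at once.
\item We also give a short proof of the noisy theorem of~\cite{LL}. The proof of the main theorem does not depend on it.
\end{itemize}

\section{Summary of Main Notations}

We keep the notation of~\cite{LL}. For a matrix $M$, we write $[M]_{ij}$ for its entries, $M^+$ for its Moore--Penrose pseudo-inverse, and $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$ for its singular values. Thus $\|M\|_*=\sum_i\sigma_i(M)$ and $\|M\|_F^2=\sum_i\sigma_i(M)^2$. Matrices carry the inner product $\langle M,N\rangle=\tr(M^TN)$, the $e_i$ are standard basis vectors, and logarithms are natural. We put $n_1=\max(m,n)$ and $n_2=\min(m,n)$, and exclude the trivial cases $n_1=1$ and $A=0$.

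Let $r=\rank{A}$. The columns of $U_A\in\R^{m\times r}$ and of $U_0$ are orthonormal bases of the column spaces of $A$ and $L_0$, and $U_0\subset U_A$ denotes inclusion of these spaces. With $u_i=U_A^Te_i$, the \emph{coherence} $\mu_1(A)$ and its rescaled version $\nu$ are defined by
\[
\nu=\max_i\|u_i\|_2^2=\frac{\mu_1(A)\,r}{m}.
\]
Since $\sum_iu_iu_i^T$ is the $r\times r$ identity, $\nu m\geq r\geq1$. We write
\[
\cU=\{AZ:Z\in\R^{d\times n}\},\qquad\dim\cU=rn.
\]
The \emph{support} of a space of matrices is the set of locations $(i,j)$ at which some member of the space is nonzero.

We say that $\Omega$ is \emph{sampled at rate} $\rho_0\in(0,1]$ in either of two models. In the \emph{Bernoulli model}, each location is included independently with probability $\rho_0$. This is the model of the proofs in~\cite{LL}, where the rate is written $|\Omega|/(mn)$. In the \emph{uniform model}, $\Omega$ is a uniformly random set of exactly $\rho_0mn$ locations. In both, $A$ is fixed before $\Omega$ is drawn.

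\section{Analysis and Theory}

This section addresses two questions: (1) Why can a count replace concentration? (2) Which guarantees result?

\subsection{Why Is Counting Enough?}

Suppose that the columns of $A$ are the indicator vectors of $r$ disjoint blocks of $1/\nu$ rows each. A matrix in $\cU$ then consists of $rn$ free numbers, each repeated at $1/\nu$ locations, and determining it is a coupon collector's problem. While $k$ numbers remain unknown, exactly $k/\nu$ locations would reveal a new one. This example is commonly used to show that a logarithmic factor is necessary, e.g., in~\cite{KT}.

Our proof observes that no dictionary with the same $\nu$ does worse. Every $k$-dimensional subspace of $\cU$ has at least $k/\nu$ locations in its support (Lemma~\ref{lem:support}). Applied to the matrices that vanish on the entries seen so far, this makes the coupon collector's estimate valid for an arbitrary dictionary (Lemma~\ref{lem:kernel}).

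The ingredients have precedents. Following the rank of a growing random sample is the method of Karger~\cite{Karger} for matroids with many disjoint bases, and of C\u{a}linescu, Chekuri and Vondr\'ak~\cite{CCV} for polymatroids. In coding theory, the minimal support sizes of subspaces are the generalized Hamming weights, and they are known to control decoding from erasures~\cite{Didier,PSZ}. Lemma~\ref{lem:support} combines two standard properties of coherence, both recorded in~\cite{KT}. Its case $k=1$ concerns the sparsest vector of a subspace, which Ramazanli and P\'oczos~\cite{RP} use for adaptive completion. What we add is the use of the support bound in \emph{every} dimension to drive the rank argument, which removes the need for concentration in Problem~\ref{pb}.

\subsection{Which Guarantees Result?}

\begin{theorem}[Noiseless]\label{thm:noiseless}
Let $U_0\subset U_A$, let $\Omega$ be sampled at rate $\rho_0$, and let $\PO(X-L_0)=0$. If $\delta>0$ satisfies
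\[
\rank{A}\leq\frac{\delta m}{12\,\mu_1(A)\log n_1}\quad\textrm{and}\quad\rho_0\geq\delta,
\]
then, with probability at least $1-n_1^{-10}$, the unique minimizer of \eqref{eq:lrfd} is $Z^*=A^+L_0$.
\end{theorem}

Theorem~1 of~\cite{LL} reaches the same conclusion, with the same probability, from $\rho_0\geq\delta$ and
\begin{equation}\label{eq:old}
\rank{L_0}\leq\rank{A}\leq\frac{\delta^2n_2}{c_a\,\mu_1(A)\log n_1},
\end{equation}
where $c_a$ is an unspecified numerical constant. Since $\delta\leq\rho_0\leq1$, we have $\delta^2n_2\leq\delta m$. So Theorem~\ref{thm:noiseless} contains that theorem in full, with $c_a=12$.

For contaminated observations, the program of~\cite{LL} is
\begin{equation}\label{eq:noisy}
\min_Z\|Z\|_*,\quad\textrm{s.t.}\quad\|\PO(X-AZ)\|_F\leq\epsilon.
\end{equation}

\begin{theorem}[Noisy]\label{thm:noisy}
Let $U_0\subset U_A$, let $\Omega$ be sampled at rate $\rho_0$, and let $\|\PO(X-L_0)\|_F\leq\epsilon$. If $\delta>0$ satisfies
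\[
\rank{A}\leq\frac{\delta m}{26\,\mu_1(A)\log n_1}\quad\textrm{and}\quad\rho_0\geq2\delta,
\]
then, with probability at least $1-n_1^{-10}$, every minimizer $Z^*$ of \eqref{eq:noisy} obeys
\[
\|AZ^*-L_0\|_F\leq\frac{4\epsilon}{\sqrt{\rho_0}}\leq\frac{2\epsilon}{\delta}.
\]
\end{theorem}

This contains Theorem~2 of~\cite{LL}, whose rank hypothesis is again \eqref{eq:old}, with $c_a=26$. We do not claim the linear dependence on $\delta$ as new: it also follows from the matrix Chernoff bound, and sampling rates of this order appear in~\cite{KT,LLYW}. The gain is in the proofs, which are given in Section~\ref{sec:proof}.

\section{Conclusion and Future Work}

Exact recovery by LRFD is a coupon collector's phenomenon. Incoherence forces subspaces to have large supports, so random entries quickly exhaust the space of candidates. The nuclear norm serves only to select $A^+L_0$ among the solutions of $AZ=L_0$.

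Our probability bounds, like the theorems of~\cite{LL}, concern a dictionary that does not depend on $\Omega$. It would be interesting to find an equally direct argument for a dictionary learnt from the observed entries themselves.

\section{Mathematical Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:noiseless}}

Incoherence is used only through the first lemma.

\begin{lemma}\label{lem:support}
The support of a $k$-dimensional subspace of $\cU$ has at least $k/\nu$ locations.
\end{lemma}

\begin{proof}
Let $M_1,\dots,M_k$ be an orthonormal basis of the subspace. Since $M_l=U_AU_A^TM_l$, we have $[M_l]_{ij}=\langle M_l,U_Au_ie_j^T\rangle$. Bessel's inequality gives
\[
\sum_{l=1}^k[M_l]_{ij}^2\leq\|U_Au_ie_j^T\|_F^2=\|u_i\|_2^2\leq\nu.
\]
The left side vanishes outside the support, and its sum over all $(i,j)$ is $k$.
\end{proof}

We now reveal the entries one at a time.

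\begin{lemma}\label{lem:kernel}
$\PO$ is injective on $\cU$ with probability at least $1-rn\,e^{-\rho_0/\nu}$.
\end{lemma}

\begin{proof}
List the $mn$ locations in uniformly random order. Let $\cN_t$ be the space of matrices in $\cU$ that vanish at the first $t$ locations, and let $k_t=\dim\cN_t$, so that $k_0=rn$. Put $\alpha=1/(\nu mn)\leq1$.

Condition on the first $t<mn$ locations. The support of $\cN_t$ contains none of them, and has at least $k_t/\nu$ elements by Lemma~\ref{lem:support}. So the next location falls in this support with probability at least $\alpha k_t$. If it does, the dimension drops by one; otherwise the dimension is unchanged. Hence
\[
\E k_{t+1}\leq(1-\alpha)\,\E k_t,\qquad\textrm{and so}\qquad\E k_t\leq rn(1-\alpha)^t.
\]

We may take $\Omega$ to be the first $s$ locations, where $s=\rho_0mn$ in the uniform model, and $s\sim\mathrm{Bin}(mn,\rho_0)$ is independent of the order in the Bernoulli model. Then $\E(1-\alpha)^s$ equals $(1-\alpha)^{\rho_0mn}$ or $(1-\rho_0\alpha)^{mn}$, and both are at most $e^{-\rho_0/\nu}$. The kernel of $\PO$ on $\cU$ is $\cN_s$, and
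\[
\Pr(k_s\geq1)\leq\E k_s\leq rn\,e^{-\rho_0/\nu}.\qedhere
\]
\end{proof}

The last lemma is known~\cite{LRR}; we include a proof.

\begin{lemma}\label{lem:pinv}
If $AZ=L_0$ and $Z\neq A^+L_0$, then $\|Z\|_*>\|A^+L_0\|_*$.
\end{lemma}

\begin{proof}
The matrix $P=A^+A$ is an orthogonal projection, and $PZ=A^+L_0$. Thus $\sigma_i(PZ)\leq\sigma_i(Z)$ for every $i$. At least one of these inequalities is strict, because $\|Z\|_F^2-\|PZ\|_F^2=\|Z-PZ\|_F^2>0$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
The hypotheses give $\rho_0/\nu\geq12\log n_1$, and $rn\leq n_1^2$. By Lemma~\ref{lem:kernel}, $\PO$ is injective on $\cU$ with probability at least $1-n_1^{-10}$. Since $L_0\in\cU$, on this event the constraint in \eqref{eq:lrfd} is equivalent to $AZ=L_0$. The matrix $A^+L_0$ satisfies this equation, and by Lemma~\ref{lem:pinv} every other solution has a larger nuclear norm.
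\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}

Stability does require an eigenvalue bound. We use the trace exponential of Ahlswede and Winter~\cite{AW} and control it by a differential inequality, in the spirit of Mackey et al.~\cite{MJCFT}. Because our summands have rank one, the following comparison takes the place of the usual trace inequalities.

\begin{lemma}\label{lem:rankone}
For a symmetric matrix $K$, a vector $u$ and $\theta>0$,
\[
(1-\theta\|u\|_2^2)\,u^Te^{-\theta K}u\;\leq\;u^Te^{-\theta(K+uu^T)}u\;\leq\;u^Te^{-\theta K}u.
\]
\end{lemma}

\begin{proof}
The functions $a(x)=u^Te^{-xK}u$ and $b(x)=u^Te^{-x(K+uu^T)}u$ are nonnegative. Integrating the derivative of $x\mapsto u^Te^{-xK}e^{-(\theta-x)(K+uu^T)}u$ gives Duhamel's formula
\[
a(\theta)-b(\theta)=\int_0^\theta a(x)\,b(\theta-x)\,dx.
\]
As $\theta$ is arbitrary, $b\leq a$ on $[0,\infty)$, which is the upper bound. By the spectral theorem, $a$ is a nonnegative combination of exponentials. H\"older's inequality therefore gives $a(x)\leq a(0)^{1-x/\theta}a(\theta)^{x/\theta}$ for $0\leq x\leq\theta$. So the integrand is at most $a(x)a(\theta-x)\leq a(0)a(\theta)=\|u\|_2^2\,a(\theta)$, which gives the lower bound.
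\end{proof}

This yields a quantitative form of Lemma~\ref{lem:kernel}.

\begin{lemma}\label{lem:stable}
With probability at least $1-2rn\,e^{-\rho_0/(4\nu)}$,
\begin{equation}\label{eq:stable}
\|\PO(M)\|_F^2\geq\frac{\rho_0}{4}\|M\|_F^2\quad\textrm{for all }M\in\cU.
\end{equation}
\end{lemma}

\begin{proof}
Consider first the Bernoulli model, and fix a column index $j$. Let $\xi_i$ be the indicator of $(i,j)\in\Omega$, and put $G=\sum_i\xi_iu_iu_i^T$. If the $j$th column of $M$ is $U_Az$, then its squared norm is $\|z\|_2^2$, and the squared norm of its observed part is $z^TGz$. So \eqref{eq:stable} holds if $\lambda_{\min}(G)\geq\rho_0/4$ for every $j$.

Let $\varphi(\theta)=\E\tr e^{-\theta G}$. The matrix $K_i=G-\xi_iu_iu_i^T$ is independent of $\xi_i$. For $0<\theta\leq1/\nu$, the lower and then the upper bound of Lemma~\ref{lem:rankone} give
\begin{align*}
-\varphi'(\theta)=\sum_i\E\big[\xi_i\,u_i^Te^{-\theta G}u_i\big]
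&=\rho_0\sum_i\E\big[u_i^Te^{-\theta(K_i+u_iu_i^T)}u_i\big]\\
&\geq\rho_0(1-\theta\nu)\sum_i\E\big[u_i^Te^{-\theta K_i}u_i\big]\\
&\geq\rho_0(1-\theta\nu)\sum_i\E\big[u_i^Te^{-\theta G}u_i\big]\\
&=\rho_0(1-\theta\nu)\,\varphi(\theta).
\end{align*}
Dividing by $\varphi$ and integrating from $\varphi(0)=r$, we get $\varphi(1/\nu)\leq re^{-\rho_0/(2\nu)}$. By Markov's inequality,
\[
\Pr\big(\lambda_{\min}(G)<\rho_0/4\big)\leq e^{\rho_0/(4\nu)}\varphi(1/\nu)\leq re^{-\rho_0/(4\nu)}.
\]
A union bound over the columns shows that \eqref{eq:stable} fails with probability at most $rn\,e^{-\rho_0/(4\nu)}$.

For the uniform model, build both samples from one random order, as in Lemma~\ref{lem:kernel}. A binomial variable whose mean is an integer has that mean as a median~\cite{KB}. So, whatever the order, the Bernoulli sample is contained in the uniform one with probability at least $1/2$. If \eqref{eq:stable} fails for a set, it fails for all its subsets. Hence the failure probability in the uniform model is at most twice that in the Bernoulli model.
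\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
The hypotheses give $\rho_0/(4\nu)\geq13\log n_1$, so \eqref{eq:stable} fails with probability at most $2n_1^{-11}\leq n_1^{-10}$. The program \eqref{eq:noisy} is feasible, since $A^+L_0$ satisfies its constraint. For any minimizer $Z^*$, the matrix $M=AZ^*-L_0$ lies in $\cU$, and $\|\PO(M)\|_F\leq2\epsilon$ by the triangle inequality. When \eqref{eq:stable} holds,
\[
\|AZ^*-L_0\|_F\leq\frac{4\epsilon}{\sqrt{\rho_0}}\leq\frac{4\epsilon}{\rho_0}\leq\frac{2\epsilon}{\delta}.\qedhere
\]
\end{proof}

\end{document}
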